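# Exact Thresholds for Uniqueness, Convergence and Global Stability in Fuzzy-Rough Cognitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive neurons of a fuzzy-rough cognitive network (FRCN) form a discrete dynamical system that depends on the number of classes $N$ and the slope $\lambda$ of the logistic transfer function. Harmati proved that it has a unique, globally attracting fixed point when $\lambda<4/\max\{2,N-2\}$. We replace this sufficient condition by necessary and sufficient ones for every $N\ge3$. All orbits converge exactly when $\lambda(N-2)\le\mu_*=5.8695\ldots$. The fixed point is unique exactly when $\lambda<\Lambda_N$, where $\Lambda_N=\frac12(\ln N+\ln\ln N+1)+o(1)$ is given by a one-dimensional minimization. Uniqueness is also equivalent to the synchronization of all orbits. Global stability holds exactly when both conditions are met. If only the second is met, almost every orbit tends to one synchronous cycle. The convergence criterion extends, in terms of row sums, to all symmetric weight matrices with non-positive off-diagonal entries, and it is exact when the row sums are equal.

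**Keywords:** fuzzy-rough cognitive network; fuzzy cognitive map; global stability; limit cycle; synchronization

## 1. Introduction

Fuzzy cognitive maps (FCMs) [1] are recurrent networks whose neurons and weights have a meaning in the modelled problem. Fuzzy-rough cognitive networks (FRCNs), due to Nápoles et al. [2], use the FCM iteration for classification. Their output is read from the state that the iteration reaches. It therefore matters whether the iteration settles, and whether its limit depends on the input.

Conditions for a unique fixed point of a sigmoid FCM were given by Boutalis et al. [3], Knight et al. [4] and Harmati et al. [5]. They require the slope to be small relative to the weights or to the size of the network. For symmetric weights, Marcus and Westervelt [6] and Koiran [7] showed that only fixed points and cycles of length two are to be expected, and [6] gives an eigenvalue condition that excludes the cycles. Recent spectral conditions concern softmax iterations [8] and continuous-time positive networks [9], and do not determine the thresholds of an FRCN.

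Concepción et al. [10] showed that the negative and boundary neurons of an FRCN always converge, which leaves the positive neurons as the essential part. The work closest to ours is that of Harmati [11], whose main theorem gives a globally attracting fixed point for the positive neurons when $\lambda<4/\max\{2,N-2\}$. That paper also studies local bifurcations and reports simulations in which most orbits of larger networks oscillate. Local analysis cannot exclude distant fixed points or cycles. To our knowledge, the exact range of global stability has not been established for any $N\ge3$.

We determine this range for every $N\ge 3$, including its endpoint. We also separate the two properties that make up global stability. Convergence of all orbits has a threshold of order $1/N$, while uniqueness of the fixed point has a threshold of order $\ln N$. The main step is to show that a cycle with unequal coordinates can exist only if a fixed point with unequal coordinates exists too.

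Section 2 recalls the model and earlier results, and Section 3 collects the tools. Section 4 contains the general theorems, with the main result in Theorem 2. Section 5 treats the different network sizes, Section 6 draws the consequences for the decision, and Section 7 concludes.

## 2. Fuzzy-Rough Cognitive Networks

### 2.1. Construction of FRCNs

An FRCN has a positive, a negative, a boundary and a decision neuron for each of its $N$ classes. The object to be classified determines the initial activations. A positive neuron receives its own value with weight $1$, the values of the other positive neurons with weight $-1$, and no other input.

Write $\sigma(z)=1/(1+e^{-z})$ and $L(x)=\ln\frac{x}{1-x}=\sigma^{-1}(x)$. Both act on vectors coordinate by coordinate. An FCM with weight matrix $W$ and slope $\lambda>0$ is the iteration

$$x^{(k+1)}=F(x^{(k)}),\qquad F(x)=\sigma(\lambda Wx),\qquad x^{(0)}\in[0,1]^N. \tag{1}$$

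For the positive neurons, $W=W_P=2I-\mathbf 1\mathbf 1^T$, that is,

$$F(x)_i=\sigma\big(\lambda(2x_i-S(x))\big),\qquad S(x)=\sum_jx_j. \tag{2}$$

A *2-cycle* is a pair $x\ne y$ with $F(x)=y$ and $F(y)=x$. A vector is *synchronous* if its coordinates are equal. An orbit *synchronizes* if $\max_i x_i^{(k)}-\min_i x_i^{(k)}\to0$.

### 2.2. Earlier Results on the Dynamics of FRCNs

The following facts about (2) are known.

- The ranking of the coordinates is preserved [10].
- There is exactly one synchronous fixed point $P^*$, called the *trivial* fixed point [11, Lemma 1].
- If $\lambda<4/\max\{2,N-2\}$, then $F$ is a contraction and $P^*$ attracts every orbit [11, Theorem 2].
- For $N\ge3$, the criterion of [6] excludes 2-cycles when $\lambda(N-2)<4$.

## 3. Mathematical Background

### 3.1. Networks with Symmetric Weights

The first lemma is essentially known [6,7]. Since we need it at degenerate parameter values too, we include the standard Łojasiewicz argument (see [12]).

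**Lemma 1.** *If $W$ is symmetric, every orbit of (1) tends to a fixed point or to a 2-cycle. A fixed point that attracts all orbits is Lyapunov stable.*

**Proof.** Let $\Phi(x)=\sum_i[x_i\ln x_i+(1-x_i)\ln(1-x_i)]$ and
$$E(x,y)=\Phi(x)+\Phi(y)-\lambda x^TWy.$$
We have $\nabla\Phi=L$ and $\nabla^2\Phi\succeq4I$. Thus $E(\cdot,y)$ is strongly convex with minimizer $F(y)$. As $E$ is symmetric, the continuous function $U(x)=E(x,F(x))$ satisfies

$$U(x)-U(F(x))\ge2\|F^2(x)-x\|^2. \tag{3}$$

Put $d_k=\|x^{(k+2)}-x^{(k)}\|$ and $\varepsilon_k=U(x^{(k)})-\lim_jU(x^{(j)})$. If some $\varepsilon_k$ is zero, then $d_j=0$ for all $j\ge k$. Assume therefore that all $\varepsilon_k$ are positive.

For $k\ge1$, the orbit stays in a compact subset of the open cube. Hence
$$\nabla E(x^{(k)},x^{(k+1)})=\big(L(x^{(k)})-L(x^{(k+2)}),\,0\big)$$
has norm $O(d_k)$. The function $E$ is constant on the compact set of limit points of $(x^{(k)},x^{(k+1)})$ and analytic near it. The Łojasiewicz gradient inequality then gives $\theta\in(0,1)$ and $C_0>0$ with $\varepsilon_k^\theta\le C_0d_k$ for large $k$. By concavity and (3),
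$$\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\ge(1-\theta)\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^\theta}\ge\frac{2(1-\theta)}{C_0}\,d_k .$$
So $\sum d_k<\infty$. The even and odd subsequences converge, and $F$ interchanges their limits.

If a fixed point attracts all orbits, then by (3) it is the only minimizer of $U$. The sublevel sets of $U$ give arbitrarily small forward invariant neighbourhoods of it. ∎

### 3.2. The Scalar Map

Let $t_*\in(1.27,1.28)$ be the root of $t=1+e^{-t}$. Set
$$\mu_*=t_*(1+e^{t_*})=5.8695\ldots,\qquad p_*=\sigma(-t_*)<\tfrac12 .$$
Then $5.7<\mu_*<6$, and

$$L(p_*)=-\mu_*p_*,\qquad \mu_*p_*(1-p_*)=1. \tag{4}$$

The number $\mu_*$ appears in [11] as the local period-doubling value for $N=3$.

**Lemma 2.** *For $\mu>\mu_*$, the map $g(x)=\sigma(-\mu x)$ has exactly one 2-cycle, and its unique fixed point $p$ satisfies $g'(p)<-1$.*

**Proof.** The fixed point is unique because $g$ is decreasing. The number $t=\mu p$ satisfies $t(1+e^t)=\mu$. Hence $t>t_*$ and $-g'(p)=t\sigma(t)>1$.

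Let $G=g\circ g$. Since $G'(p)>1$ and $G(1)<1$, the map $G$ has a fixed point in $(p,1)$, which gives a 2-cycle of $g$.

The Schwarzian derivative of $g$ is $-\mu^2/2$, and its negativity is preserved under composition [13]. Thus $(G')^{-1/2}$ is strictly convex, and $G'=1$ has at most two solutions. By Rolle's theorem, $G$ has at most three fixed points. ∎

### 3.3. Hyperbolic Functions

We use the identities

$$\sigma(u+\eta)-\sigma(u-\eta)=\frac{\sinh\eta}{R},\qquad \sigma(u+\eta)+\sigma(u-\eta)-1=\frac{\sinh u}{R}, \tag{5}$$

where $R=\cosh u+\cosh\eta=2\cosh\frac{u+\eta}2\cosh\frac{u-\eta}2$.

Let $h(z)=\sinh z/z$, with $h(0)=1$. This function is even and increasing in $|z|$.

**Lemma 3.** *For $A,B\ge0$,*

$$h(A)h(B)\le h(A+B), \tag{6}$$

$$h(A)h(B)\le h\!\left(\tfrac{A+B}2\right)^2h(A-B). \tag{7}$$

**Proof.** For positive $A$ and $B$, inequality (6) is equivalent to $\coth A+\coth B\ge1/A+1/B$, which holds term by term. If $AB=0$, it is trivial.

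For (7), put $a=(A+B)/2$ and $b=(A-B)/2$. For $q>0$,
$$\Big(1+\frac{A^2}q\Big)\Big(1+\frac{B^2}q\Big)\le\Big(1+\frac{a^2+b^2}q\Big)^2\le\Big(1+\frac{a^2}q\Big)^2\Big(1+\frac{b^2}q\Big)^2 .$$
Euler's product $h(z)=\prod_{k\ge1}\big(1+z^2/(\pi k)^2\big)$ gives $h(A)h(B)\le h(a)^2h(b)^2$. Finally, $h(b)^2\le h(2b)$ by (6). ∎

## 4. General Results on the Dynamics of Positive Neurons

We begin with convergence, for which we do not need the special form of $W_P$. The result says that, for a given total inhibition, no network oscillates earlier than the scalar map. A similar comparison with a scalar recursion is known for antiferromagnetic spin systems [14,15]. Here, however, the self-connections are arbitrary and there may be many fixed points, so we use a maximum principle in place of a contraction.

**Theorem 1.** *Let $W$ be symmetric, with $w_{ij}\le0$ for $i\neq j$ and an arbitrary diagonal. Let $\alpha$ be its largest eigenvalue, and let $r=\max_i\big(-\sum_jw_{ij}\big)$.*

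*(a) If $\lambda r\le\mu_*$, every orbit of (1) converges to a fixed point. If also $\lambda\alpha\le4$, the fixed point is unique and globally asymptotically stable.*

*(b) If all row sums equal $-r$ and $\lambda r>\mu_*$, there is a 2-cycle.*

**Proof.** Put $c=p_*/(1-2p_*)>0$ and
$$H(x)=(x+c)L(x)-c\mu_*x,\qquad 0<x<1.$$
Then
$$H'(x)=L(x)+\frac{x+c}{x(1-x)}-c\mu_*,\qquad H''(x)=\frac{x-p_*}{(1-2p_*)\,x^2(1-x)^2}.$$
So $H'$ has its unique minimum at $p_*$, and $H'(p_*)=0$ by (4). Hence $H$ is strictly increasing.

Let $\lambda r\le\mu_*$, and suppose that $x,y$ form a 2-cycle. The matrix $Q=-\lambda W$ has non-negative off-diagonal entries and row sums $\mu_i\le\mu_*$. Moreover, $Qx=-L(y)$ and $Qy=-L(x)$. After exchanging $x$ and $y$ if necessary,
$$\rho=\max_j\frac{x_j+c}{y_j+c}>1.$$
Let the maximum be attained at $i$, so that $x_i>y_i$. The vector $\rho(y+c\mathbf 1)-(x+c\mathbf 1)$ is non-negative, and its $i$th coordinate is zero. The $i$th coordinate of its image under $Q$ is therefore non-negative:
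$$\rho\,(c\mu_i-L(x_i))\ge c\mu_i-L(y_i).$$
Multiplying by $y_i+c$ and rearranging gives
$$H(x_i)-H(y_i)\le c(\mu_i-\mu_*)(x_i-y_i)\le0,$$
a contradiction. Thus there is no 2-cycle, and every orbit converges by Lemma 1.

Two distinct fixed points $x,y$ would satisfy
$$4\|x-y\|^2<(x-y)^T(L(x)-L(y))=\lambda(x-y)^TW(x-y)\le\lambda\alpha\|x-y\|^2 .$$
This is impossible when $\lambda\alpha\le4$. Together with Lemma 1, this proves (a).

In (b), we have $F(s\mathbf 1)=\sigma(-\lambda rs)\mathbf 1$, so Lemma 2 applies. ∎

When the row sums are equal, $-r$ is the smallest eigenvalue of $W$. On this class, Theorem 1 replaces the constant $4$ of [6] by $\mu_*$, and the resulting criterion is exact for each matrix.

For the rest of this section, $W=W_P$, $N\ge3$ and $n=N-2$. For $\delta\ge0$, let $t_N(\delta)$ be the positive solution $t$ of

$$\frac{2t\,h(\delta)}{e^{-t}+e^{-\delta}}=n. \tag{8}$$

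It exists and is unique, since the left side increases from $0$ to $\infty$ with $t$. Define

$$\ell_N(\delta)=\frac{\cosh t_N(\delta)+\cosh\delta}{h(\delta)},\qquad \Lambda_N=\min_{\delta\ge0}\ell_N(\delta). \tag{9}$$

**Lemma 4.** *The minimum in (9) exists, and $\ell_N$ maps $(0,\infty)$ onto $[\Lambda_N,\infty)$. The sequence $\Lambda_N$ is strictly increasing, and*

$$2<\Lambda_N\le\frac{N-1}{N-2}\ln(2N-3), \tag{10}$$

$$\Lambda_N=\tfrac12(\ln N+\ln\ln N+1)+o(1)\qquad(N\to\infty). \tag{11}$$

**Proof.** The function $\ell_N$ is smooth and $\ell_N(\delta)>\delta\coth(\delta/2)\ge\max\{2,\delta\}$, where the middle term is read as $2$ at $\delta=0$. So the minimum exists and exceeds $2$.

Implicit differentiation gives $t_N'(0)=-n/(2+ne^{-t_N(0)})<0$. Hence $\ell_N'(0)<0$, and the minimum is attained at a positive $\delta$. This gives the stated range.

Since $t_N(\delta)$ increases strictly with $N$, so does $\Lambda_N$. For $\delta=\frac12\ln(2N-3)$ we have $t_N(\delta)=\delta$, and $\ell_N(\delta)=2\delta\coth\delta$ is the upper bound in (10).

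For the upper bound in (11), put $t=\delta-\ln(2\delta)$. The left side of (8) is then asymptotic to $e^{2\delta}/(2\delta)$ as $\delta\to\infty$. For large $n$, it therefore equals $n$ at some $\delta$ with $2\delta=\ln n+\ln\ln n+o(1)$. At this point, $\ell_N(\delta)=\delta+\frac12+o(1)$.

For the lower bound, let $\delta$ be a minimizer, and write $t=t_N(\delta)$, $\Lambda=\Lambda_N$ and $q=e^{t-\delta}$. From (8) and (9),
$$\Lambda\ge\delta(1+q),\qquad e^t\le2\Lambda h(\delta)\le2\Lambda e^\delta,\qquad n\le2t\,h(\delta)e^t .$$
Thus $t\le\delta+\ln(2\Lambda)=O(\ln n)$ and $n\le4t\Lambda e^{2\delta}$. Together with $\delta\le\Lambda$ and the upper bound, this shows that $2\delta\sim\ln n$ and $t\le(1+o(1))\delta$. Consequently,
$$n\le\frac t\delta\,q\,e^{2\delta}\le\frac t\delta\,qe^{-2\delta q}\,e^{2\Lambda}\le(1+o(1))\frac{e^{2\Lambda}}{2e\delta}.$$
Taking logarithms completes the proof. ∎

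The meaning of (8) and (9) comes from a change of variables. For $0<b<a<1$, write $L(a)=-t+\delta$ and $L(b)=-t-\delta$. By (5) and direct calculation,

$$\frac{\delta}{a-b}=\frac{\cosh t+\cosh\delta}{h(\delta)},\qquad \frac{t(a-b)}{\delta b}=\frac{2t\,h(\delta)}{e^{-t}+e^{-\delta}}. \tag{12}$$

**Lemma 5.** *If $\lambda\ge\Lambda_N$, there is a fixed point $(a,b,\dots,b)$ with $a>b$.*

**Proof.** Choose $\delta>0$ with $\ell_N(\delta)=\lambda$, and let $t=t_N(\delta)$. By (12), the corresponding $a,b$ satisfy $\delta=\lambda(a-b)$ and $t=\lambda nb$. Hence
$$L(a)=\lambda(a-(N-1)b),\qquad L(b)=-\lambda(a+(N-3)b).$$
These are the fixed point equations. ∎

The next lemma is the main step. It covers cycles as well as fixed points, and it assumes nothing about the pattern of the coordinates.

**Lemma 6.** *Suppose that $F(x)=y$ and $F(y)=x$, where $x=y$ is allowed. If $x$ is not synchronous, then $\lambda\ge\Lambda_N$.*

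**Proof.** We have

$$L(y_i)=\lambda(2x_i-S(x)),\qquad L(x_i)=\lambda(2y_i-S(y)). \tag{13}$$

Relabel so that $x_1\ge\dots\ge x_N$ and $x_1>x_N$. By (13), $y$ has the same order and the same ties. Write
$$L(x_i)=u_i+\eta_i,\qquad L(y_i)=u_i-\eta_i,\qquad R_i=\cosh u_i+\cosh\eta_i,$$
and put $m_i=(x_i+y_i)/2$ and $M=\sum_im_i$. Equations (13) and (5) give

$$u_i=\lambda(2m_i-M),\qquad 2m_i-1=\frac{\sinh u_i}{R_i}. \tag{14}$$

In particular, $u_1\ge\dots\ge u_N$.

**Case 1: $x=y$ or $u_1\ge0$.** Put $a=\sigma(u_1)$ and $b=\sigma(u_N)$. The corresponding variables in (12) are
$$\delta=\frac{u_1-u_N}2=\lambda(m_1-m_N)>0,\qquad t=-\frac{u_1+u_N}2=\lambda\sum_{1<i<N}m_i\ge\lambda nm_N>0 .$$

We claim that $m_1\le a$ and $m_N\ge b$. For $x=y$, these are equalities. Otherwise $u_N<0\le u_1$, and the claim follows by comparing (14) with $2\sigma(u)-1=\sinh u/(\cosh u+1)$.

Thus $\delta\le\lambda(a-b)$ and $t\ge\lambda nb$. The second identity in (12) now gives $t\ge t_N(\delta)$. The first then gives
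$$\lambda\ge\frac{\delta}{a-b}\ge\ell_N(\delta)\ge\Lambda_N.$$

**Case 2: $x\ne y$ and all $u_i<0$.** Put
$$V=\ln(2N-3),\qquad \lambda_0=V\coth\frac V2=\frac{N-1}{N-2}\,V .$$
By (10), it suffices to derive a contradiction from $\lambda\le\lambda_0$.

If $N\le4$, this assumption gives $\lambda n\le3\ln5<\mu_*$, and Theorem 1 excludes 2-cycles. So let $N\ge5$, and define
$$\kappa_i=\frac{\lambda h(\eta_i)}{R_i}>0.$$
We obtain an identity for these numbers and then show that they are too large to satisfy it.

*Step 1: an identity for the cycle.* By (5), $\lambda(x_i-y_i)=\kappa_i\eta_i$. Subtracting the two equations in (13) gives
$$(1+\kappa_i)\eta_i=D/2,\qquad D=\sum_j\kappa_j\eta_j .$$
Since $x\ne y$, we have $D\ne0$, and all the $\eta_i$ have the same sign. Multiplying by $\kappa_i/(1+\kappa_i)$ and summing, we obtain

$$\sum_{i=1}^N\frac{\kappa_i}{1+\kappa_i}=2. \tag{15}$$

*Step 2: an identity for two coordinates.* If $x_i>x_j$, put
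$$A=\frac{L(x_i)-L(x_j)}2=\lambda(y_i-y_j)>0,\qquad B=\frac{L(y_i)-L(y_j)}2=\lambda(x_i-x_j)>0 .$$
Then $A+B=u_i-u_j$ and $A-B=\eta_i-\eta_j$. By (5),
$$x_i-x_j=\frac{\sinh A}{2\cosh\frac{L(x_i)}2\cosh\frac{L(x_j)}2},\qquad y_i-y_j=\frac{\sinh B}{2\cosh\frac{L(y_i)}2\cosh\frac{L(y_j)}2}.$$
Multiply these equations and use $R_i=2\cosh\frac{L(x_i)}2\cosh\frac{L(y_i)}2$. The result is

$$\frac{\lambda^2}{R_iR_j}=\frac1{h(A)h(B)}. \tag{16}$$

*Step 3: a bound for each coordinate.* Since $u_i<0$, equation (14) reads

$$|u_i|=\frac{\lambda\sinh|u_i|}{R_i}+\lambda(M-1). \tag{17}$$

If $M>1$, then $\lambda/R_i<1/h(u_i)$ for all $i$, so that $\lambda^2/(R_1R_N)<1/h(u_N)$. However, (16), (6) and $0<u_1-u_N<|u_N|$ give
$$\frac{\lambda^2}{R_1R_N}\ge\frac1{h(u_1-u_N)}\ge\frac1{h(u_N)} .$$
Hence $M\le1$, and (17) yields $\lambda/R_i\ge1/h(u_i)$. It follows that
$$\lambda_0\ge\lambda\ge\frac{1+\cosh u_i}{h(u_i)}=|u_i|\coth\frac{|u_i|}2 .$$
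The function $z\coth(z/2)$ is increasing for $z>0$. Therefore, for every $i$,

$$-V\le u_i<0,\qquad \kappa_i\ge\frac{\lambda}{R_i}\ge\frac1{h(V)} . \tag{18}$$

*Step 4: a bound for two coordinates.* Suppose that $x_i\ne x_j$. Since $\eta_i$ and $\eta_j$ have the same sign, $h(\eta_i-\eta_j)\le h(\eta_i)h(\eta_j)$. By (16), (7) and (18),

$$\kappa_i\kappa_j\ge\frac{h(\eta_i)h(\eta_j)}{h\big(\frac{u_i-u_j}2\big)^2\,h(\eta_i-\eta_j)}\ge\frac1C,\qquad C=h(V/2)^2 . \tag{19}$$

*Step 5: the contradiction.* Choose $j$ with $\kappa_j$ minimal, and then choose $i$ with $x_i\ne x_j$. By (15) and (19),
$$2\ge\Psi(\kappa_j),\qquad\text{where}\quad \Psi(\kappa)=\frac{(N-1)\kappa}{1+\kappa}+\frac1{1+C\kappa}.$$
Since $V^2>2$, we have
$$1\le C=\frac{2\cosh V-2}{V^2}<\frac{2N-4}{V^2}<N-1.$$
So $\Psi'(\kappa)=(N-1)/(1+\kappa)^2-C/(1+C\kappa)^2>0$. Using (18) and $C/h(V)=2/\lambda_0$, we get

$$2\ge\Psi\Big(\frac1{h(V)}\Big)=\frac{(N-1)V}{V+\sinh V}+\frac{\lambda_0}{\lambda_0+2}. \tag{20}$$

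For $N=5$, we have $V=\ln7>1.94$, and the right side of (20) is
$$\frac{4V}{V+24/7}+\frac{2V}{2V+3}>1.445+0.563>2 .$$
For $N\ge6$, we have $V\ge\ln9>2.19$ and $\sinh V<N-1$. The first term in (20) exceeds $(1/5+1/2.19)^{-1}>3/2$. The second exceeds $1/2$, because $\lambda_0>2$. In both cases, (20) fails. ∎

**Theorem 2.** *Consider the positive neurons (2) of an FRCN with $N\ge3$ classes and $\lambda>0$.*

*(a) The following are equivalent: the fixed point is unique; every orbit synchronizes; $\lambda<\Lambda_N$.*

*(b) Every orbit converges to a fixed point if and only if $\lambda\le\mu_*/(N-2)$.*

*(c) There is a globally attracting fixed point if and only if*
$$\lambda<\Lambda_N\quad\text{for }N=3,4,\qquad\qquad \lambda\le\frac{\mu_*}{N-2}\quad\text{for }N\ge5 .$$
*This fixed point is $P^*$, and it is then globally asymptotically stable.*

*(d) If $\mu_*/(N-2)<\lambda<\Lambda_N$, there is exactly one 2-cycle. It is synchronous and attracts Lebesgue almost every initial vector. All remaining orbits converge to $P^*$.*

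**Proof.** (a) If $\lambda<\Lambda_N$, all fixed points and 2-cycles are synchronous by Lemma 6. So $P^*$ is the only fixed point, and every orbit synchronizes by Lemma 1. If $\lambda\ge\Lambda_N$, the fixed point of Lemma 5 violates both properties.

(b) All row sums of $W_P$ equal $-(N-2)$, so Theorem 1 applies.

(c) A globally attracting fixed point exists exactly when the conditions in (a) and (b) both hold. For $N\le4$, inequality (10) gives $(N-2)\Lambda_N\le3\ln5<\mu_*$. For $N\ge5$, we have $\mu_*/(N-2)<2<\Lambda_N$. Stability follows from Lemma 1.

(d) By Lemmas 6 and 2, there is exactly one 2-cycle, and it is synchronous. By Lemma 1 and part (a), every orbit tends to this cycle or to $P^*$.

It remains to show that the basin of $P^*$ is a null set, for which we use a standard argument. By Lemma 2, the Jacobian at $P^*$ has an eigenvalue below $-1$, with eigenvector $\mathbf 1$. The eigenvalues of $W_P$ are $2$ and $2-N\neq0$, so $F$ extends to a diffeomorphism of $\mathbb R^N$ onto $(0,1)^N$.

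The centre-stable manifold theorem [16, Theorem III.7] gives a neighbourhood of $P^*$ and a $C^1$ submanifold $Z$ of dimension less than $N$ such that $Z$ contains every point whose forward orbit stays in that neighbourhood. The basin of $P^*$ is therefore contained in the null set $\bigcup_{k\ge0}F^{-k}(Z)$. ∎

## 5. Dynamics of Positive Neurons by Network Size

Table 1 compares the thresholds with the earlier bound. Its rounded entries are not used in any proof.

**Table 1.** Thresholds for $\lambda$. The exact boundary of global stability is in bold.

| $N$ | Bound of [11] | Uniqueness, $\Lambda_N$ | Convergence, $\mu_*/(N-2)$ |
|---|---|---|---|
| 3 | 2 | **2.197** | 5.870 |
| 4 | 2 | **2.398** | 2.935 |
| 5 | 1.333 | 2.545 | **1.957** |
| 6 | 1 | 2.661 | **1.467** |
| 8 | 0.667 | 2.835 | **0.978** |
| 10 | 0.5 | 2.965 | **0.734** |

### 5.1. $N=2$

This case was settled in [11], where three fixed points are found for $\lambda>2$. Theorem 1, with $r=0$ and $\alpha=2$, recovers convergence for every $\lambda$ and global stability for $\lambda\le2$.

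### 5.2. $N=3$ and $N=4$

Global stability ends at $\Lambda_N$, when new fixed points appear at a positive distance from $P^*$. All orbits continue to converge up to and including $\lambda=\mu_*/(N-2)$. At the customary slope $\lambda=5$, every orbit converges for $N=3$, but not for $N=4$.

The case $N=3$ corrects a value in [11, Section 5.2], where uniqueness is reported for $\lambda\le2.2857$. Already at $\lambda=2\ln3=2.1972\ldots$, the vector $(\frac12,\frac14,\frac14)$ is a second fixed point, because $\sigma(0)=\frac12$ and $\sigma(-\ln3)=\frac14$. The reported value corresponds to $\ell_3(0)\approx2.286$, where the branch of non-trivial fixed points meets $P^*$.

### 5.3. $N\ge5$

Here the exact range of global stability is longer than that of [11] by the factor $\mu_*/4\approx1.467$, and the interval in Theorem 2(d) is never empty. By (11), any fixed $\lambda>0$ lies in this interval once $N$ is large enough. The proportion of oscillating initial vectors, which grows with $N$ in the simulations of [11], is then exactly one in the sense of Lebesgue measure.

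For moderate $N$, there is an elementary estimate that does not require $\lambda<\Lambda_N$.

**Proposition 1.** *Let $1\le\lambda<N$ and $K=2+\lambda^{-1}\ln(\lambda N)$, and assume that $N\ge(1+e)K$. Then the initial vectors not attracted to the synchronous 2-cycle have measure at most $K^N/N!$.*

**Proof.** Let $S(x)\ge K$, $y=F(x)$ and $z=F(y)$. Then $y_i\le e^{\lambda(2-K)}=1/(\lambda N)$, so $S(y)\le1/\lambda$. Hence $z_i\ge\sigma(-1)$ and $S(z)\ge N/(1+e)\ge K$. The coordinate sums along the orbit are thus alternately at least $K>2$ and at most $1$, so the orbit does not converge to a fixed point.

Using $\sigma'\le\frac14$ and then $\sigma'\le\sigma$, we get
$$|z_i-z_j|\le\frac\lambda2|y_i-y_j|\le\frac\lambda N|x_i-x_j| .$$
So the orbit synchronizes. By Lemma 1, it tends to a synchronous 2-cycle, which is unique by Theorem 2(b) and Lemma 2. The remaining initial vectors lie in the simplex $\{x\ge0:S(x)<K\}$, whose volume is $K^N/N!$. ∎

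For $\lambda=5$, the hypotheses hold for all $N\ge11$. The bound is about $2\cdot10^{-3}$ at $N=11$ and is below $10^{-5}$ at $N=15$.

## 6. Relation to Decision

The positive neurons contribute $2x_i-S(x)$ to the input of the $i$th decision neuron. Their contributions to classes $i$ and $j$ differ by $2(x_i-x_j)$. If the orbit synchronizes, these differences vanish in the limit, and the positive neurons no longer distinguish between the classes.

It is natural to ask for a slope at which every orbit converges while some orbit fails to synchronize. For $N\ge3$, Theorem 2 shows that such slopes are exactly those with
$$\Lambda_N\le\lambda\le\frac{\mu_*}{N-2}.$$
This interval is non-empty for $N=3$ and $N=4$, and empty for every $N\ge5$. With five or more classes, no choice of $\lambda$ meets both requirements.

## 7. Conclusions and Future Work

For the positive neurons of an FRCN with $N\ge3$ classes, we have found the exact parameter ranges for uniqueness of the fixed point, synchronization, convergence of all orbits and global stability. Whenever the fixed point is unique, all possible limits are now known. Almost every orbit tends to the trivial fixed point or to a single synchronous cycle, according to whether $\lambda(N-2)\le\mu_*$ or not.

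We have not classified the attractors in the region where $\lambda\ge\Lambda_N$ and $\lambda(N-2)>\mu_*$, in which non-trivial fixed points and cycles coexist. Another open question is whether uniqueness and synchronization remain equivalent when the self-connections have a weight other than one.
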